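# When Can Agents Recognize Themselves in the Mean Field? A Dichotomy for Partially Observable Mean Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized partially observable mean field control (Dec-POMFC), the limiting mean field is deterministic, so observing it has no value. In a finite swarm, however, each agent's hidden state is one of the atoms of the empirical mean field, and the agent can act so as to find out which. We determine when this matters. Suppose sensors are noisy and transitions do not depend on the mean field. If the transition kernel is setwise continuous in the action, then local policies asymptotically match a central controller that sees all observations and all exact but unlabeled state trajectories. Every other kernel admits a problem in which observing the mean field gives a gain that never vanishes, and we compute its one-step limit exactly. A uniform version of the condition suffices for general transitions. In finite models with decoupled kernels, the approximation survives for $(1-o(1))\log N/C$ steps, where $C$ is a Shannon capacity, and this constant is sharp. The proofs rest on an entropy inequality for the hidden matching between agents and trajectories, valid under arbitrary feedback.

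## 1 Introduction

Mean field control (MFC) replaces many cooperating agents by their distribution. Cui, Hauck, Fabian and Koeppl (2024) extend it to agents that observe their states only partially. A key step, their Proposition 1, is that letting policies see the mean field (MF) does not change the value of the limiting problem. We ask what happens if agents see the MF *before* the limit is taken.

**Self-recognition & partial observability.** Imagine identical robots that watch their own swarm on an overhead video. The video shows every robot's state, but tells no robot which one it is. A robot may perform an unusual motion and look for it. If this works, it has turned a partially observed problem into a fully observed one. The motion may be arbitrarily close to an ordinary one, so the limiting model does not register it.

**Mean field sharing and anonymous data.** Existing limit theorems allow either hidden states or an observed MF. When agents see their own states, centralized values converge to the MFC value (Lacker, 2017; Bäuerle, 2023; Motte & Pham, 2023). Sharing the MF (Arabneydi & Mahajan, 2014) is then asymptotically as good as centralization (Sanjari et al., 2024). With hidden states, Cui et al. (2024), Sanjari et al. (2023) and Bayraktar & Kara (2026) compare against decentralized policies without access to the exact empirical MF.

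The closest results that combine both features are static. They compare separable and permutation-invariant rules in compound decision problems (Hannan & Robbins, 1955; Greenshtein & Ritov, 2009; Han & Niles-Weed, 2024; Liang & Han, 2025). Database alignment gives information thresholds for recovering a hidden matching (Cullina et al., 2018; Shirani et al., 2019). In both settings the data are given. Here, a controller designs them adaptively and benefits from breaking anonymity.

**Our contribution.** We show that (i) a swarm can beat the Dec-POMFC value only by identifying a positive fraction of its members; (ii) setwise continuity in the action rules this out; (iii) this condition is necessary, with an exact measure of its failure; and (iv) in finite models, anonymity lasts for a logarithmic time with a sharp constant. To our knowledge, these are the first limit theorems for nonlinear MFC with hidden states and an exactly observed empirical MF.

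## 2 Observing the Mean Field in Finite Systems

This section defines the model and states the dichotomy. All proofs are in Appendices A–F.

### 2.1 Three information structures

Let $\mathcal X,\mathcal Y,\mathcal U$ be compact metric spaces of states, observations and actions. Spaces of probability measures $\mathcal P(\cdot)$ carry the Wasserstein metric $W_1$. We write $a(f)=\int f\,\mathrm da$, and $\|\cdot\|$ for the total variation norm, so $\|a-b\|\le2$ for probabilities. Logarithms are natural.

As in Cui et al. (2024), agents $i\in[N]$ start i.i.d. from $\mu_0$. With $\mu^N_t=\frac1N\sum_i\delta_{x^i_t}$, they observe and move conditionally independently by
$$
y^i_t\sim P^y(\cdot\mid x^i_t,\mu^N_t),\qquad x^i_{t+1}\sim P(\cdot\mid x^i_t,u^i_t,\mu^N_t).
$$
The objective is $J^N=\mathbb E\sum_{t\ge0}\gamma^tr(\mu^N_t)$ with $\gamma\in(0,1)$.

To describe unlabeled trajectories, draw a uniform permutation $\sigma$ of $[N]$, independent of the initial states. Define the **tracks** by $z_t^{\sigma(i)}=x^i_t$. We consider three classes of randomized Borel policies.

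- **Local:** agents independently apply a shared policy to their own records $(y^i_{0:t},u^i_{0:t-1})$.
- **MF-sharing:** the shared policy may also use $\mu^N_{0:t}$.
- **Central:** one controller chooses all actions from $(z_{0:t},y_{0:t},u_{0:t-1})$. It sees everything except $\sigma$.

The optimal values satisfy $V^N_{\rm loc}\le V^N_{\rm mf}\le V^N_{\rm cen}$.

In the limiting Dec-POMFC system, one agent follows a local policy $\pi$, and $\mu^N_t$ is replaced by the law $\mu_t$ of its state. Let $J(\pi)=\sum_t\gamma^tr(\mu_t)$ and $V=\sup_\pi J(\pi)$. Policies have memory, as in Appendix E of Cui et al. (2024).

**Assumption 1.** $P$ and $r$ are Lipschitz. $P^y$ is Lipschitz as a map into $(\mathcal P(\mathcal Y),\|\cdot\|)$.

For finite $\mathcal Y$, this is Assumption 1a of Cui et al. (2024). For continuous $\mathcal Y$, it requires sensor noise, which cannot be dropped (Section 4).

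### 2.2 Only identification beats the limit

We measure identification by the **overlap**
$$
\kappa_T=\frac1N\sum_{i,j}\mathbb E\Big[\mathbb P\big(\sigma(i)=j\mid z_{0:T},y_{0:T},u_{0:T}\big)^2\Big].
$$
This is the expected fraction of agents that a sample from the controller's posterior matches correctly.

**Theorem 1.** *Under Assumption 1, $J^N(\pi)\to J(\pi)$ for every local $\pi$. If central policies $\pi^N$ satisfy $\kappa_T\to0$ for every $T$, then $\limsup_NJ^N(\pi^N)\le V$.*

### 2.3 When identification is possible

An action is recognizable if it produces outcomes that other actions rarely produce. Define
$$
\Delta_M(x,\mu)=\inf_{\lambda(\mathcal X)\le M}\ \sup_{u\in\mathcal U}\ \big(P(\cdot\mid x,u,\mu)-\lambda\big)^+(\mathcal X),
$$
where $\lambda$ ranges over nonnegative measures. We call $\Delta=\lim_{M\to\infty}\Delta_M\in[0,1]$ the **defect**.

**Proposition 1.** *Let $P$ be Lipschitz and independent of $\mu$. Then $\Delta(x)=0$ if and only if $u\mapsto P(E\mid x,u)$ is continuous for every Borel set $E$.*

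If this holds at every $x$, then $P$ is **setwise continuous in the action**. The condition is familiar from the existence theory of Markov decision processes (Schäl, 1975).

**Assumption 2.** Either (a) $P$ is independent of $\mu$ and setwise continuous in the action, or (b) $\sup_{x,\mu}\Delta_M(x,\mu)\to0$ as $M\to\infty$.

Condition (b) holds if $P$ is continuous in $u$ in total variation, uniformly in $(x,\mu)$: take for $\lambda$ the sum of the kernels over a finite net of actions. In particular, it holds for finite $\mathcal U$.

**Theorem 2.** *Under Assumptions 1 and 2, $\kappa_T\to0$ for every $T$, uniformly over central policies. Consequently $V^N_{\rm loc}$, $V^N_{\rm mf}$ and $V^N_{\rm cen}$ all converge to $V$.*

Thus an $\eta$-optimal Dec-POMFC policy is $(\eta+o(1))$-optimal among all central policies.

For the converse, fix a Lipschitz kernel $P$ independent of $\mu$, and a state $x^*$. The **test problem** has states $(x,\theta,s)\in\mathcal X\times\{\pm1\}^2$, actions $(u,g)\in\mathcal U\times\{\pm1\}$, no observations, and
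$$
x'\sim P(\cdot\mid x,u),\qquad\theta'=\theta,\qquad s'=\theta g,\qquad r(\mu)=\int s\,\mathrm d\mu .
$$
Initially $x=x^*$ and $(\theta,s)$ is uniform. Each agent is paid for guessing its own hidden bit, so $V=0$.

**Theorem 3.** *In the test problem, $V^N_{\rm mf}\ge\frac{\gamma^2}{1-\gamma}\Delta(x^*)$ for every $N$. Moreover,*
$$
\lim_{N\to\infty}\ \sup\ \mathbb E\,r(\mu^N_2)=\Delta(x^*),
$$
*whether the supremum is over MF-sharing or over central policies.*

Say that a problem is **built on $P$** if it adds finite state and action coordinates, with the new state coordinate updated deterministically from the new coordinates. Its $\mu_0$, $P^y$ and $r$ are arbitrary, subject to Assumption 1. Such extensions preserve Assumption 2(a) and include the test problems. Proposition 1 and Theorems 2 and 3 therefore answer our question.

**Corollary 1 (Dichotomy).** *For a Lipschitz kernel $P$ independent of $\mu$, the following are equivalent.*

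1. *$P$ is setwise continuous in the action.*
2. *$V^N_{\rm cen}\to V$ in every problem built on $P$.*
3. *$V^N_{\rm mf}\to V$ in every problem built on $P$.*

## 3 Filtering of Anonymous Agents

The controller's posterior lives on $N!$ permutations, and its actions depend on that posterior. We show that its beliefs about individual agents nevertheless follow the single-agent filter. This section holds for arbitrary Borel kernels, any central policy, and any initial tracks independent of $\sigma$.

Let $\mathcal G_t$ be the information in $(z_{0:t},y_{0:t-1},u_{0:t-1})$, and let $\mathcal F_t$ also contain $(y_t,u_t)$. The beliefs about agent $i$ are
$$
a^i_t=\mathcal L(x^i_t\mid\mathcal G_t),\qquad b^i_t=\mathcal L(x^i_t\mid\mathcal F_t).
$$
Note that $a^i_0=\mu^N_0$ and $\frac1N\sum_ia^i_t=\mu^N_t$.

The single-agent prediction step is $K(b,u,\mu)=\int P(\cdot\mid x,u,\mu)\,b(\mathrm dx)$. For $x\sim a$ and $y\sim P^y(\cdot\mid x,\mu)$, let $B(a,y,\mu)$ be a jointly Borel version of $\mathcal L(x\mid y)$. Let $R(a,\mu)$ be the law of this random posterior.

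Put $\varphi(p)=\frac{p\log(1/p)}{1-p}$, with $\varphi(0)=0$ and $\varphi(1)=1$. Then $p\le\varphi(p)\le\sqrt p$.

**Theorem 4.** *Let $\varepsilon_T=\sqrt{2\varphi(\kappa_T)}$. For all $N$ and $T$:*

*(i) For $t\le T$,*
$$
\frac1N\sum_i\mathbb E\|b^i_t-B(a^i_t,y^i_t,\mu^N_t)\|\le\varepsilon_T .
$$

*(ii) For $t<T$ and Borel $|f|\le1$,*
$$
\frac1N\sum_i\mathbb E\big|a^i_{t+1}(f)-K(b^i_t,u^i_t,\mu^N_t)(f)\big|\le3\varepsilon_T .
$$

*(iii) For $t\le T$, let $\tilde y^1,\dots,\tilde y^N$ be conditionally independent given $\mathcal G_t$, with the same conditional marginals as $y_t$. Let $\Phi$ be a bounded function on $\mathcal Y^N$, possibly depending on $\mathcal G_t$, that changes by at most $2/N$ when one coordinate changes. Then $|\mathbb E\Phi(y_t)-\mathbb E\Phi(\tilde y)|\le\varepsilon_T$.*

**A budget of one nat per agent.** The proof follows the total correlation of $(\sigma(1),\dots,\sigma(N))$ under the posterior. It starts below $N$, and it is the same for $\sigma$ and $\sigma^{-1}$. Observations are product channels for $\sigma$, and transitions are product channels for $\sigma^{-1}$. Each step lowers the total correlation by exactly its deviation from independent local updates. A Brégman-type inequality keeps it above $N(1-\varphi(\kappa_T))$. Hence the deviations over all steps sum to at most $N\varphi(\kappa_T)$.

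**Bounding the overlap.** Choose $\mathcal G_t$-measurable laws $q^i_t$ on $\mathcal Y$ and $\mathcal F_t$-measurable laws $\bar q^j_t$ on $\mathcal X$ such that the following densities exist almost surely:
$$
L_i=\prod_{t\le T}\frac{\mathrm dP^y(\cdot\mid x^i_t,\mu^N_t)}{\mathrm dq^i_t}(y^i_t)\ \prod_{t<T}\frac{\mathrm dP(\cdot\mid x^i_t,u^i_t,\mu^N_t)}{\mathrm d\bar q^{\sigma(i)}_t}(x^i_{t+1}).
$$

**Proposition 2.** *For every $\Lambda>0$,*
$$
\kappa_T\le\frac1N\sum_i\mathbb P(L_i>\Lambda)+3\sqrt{\Lambda/N}.
$$

## 4 Examples and Long Horizons

**Problems.** The Aggregation problem of Cui et al. (2024) has Gaussian sensing and motion, so Theorem 2 applies. Its action cost is handled at the end of Appendix C. Their Vicsek dynamics satisfy Assumption 2 although positions move without noise, but the noiseless Vicsek sensor violates Assumption 1. Their noiseless Kuramoto dynamics on $\mathcal U=[-1,1]$ have defect $1$. Copying the action into the state, a common way to encode action costs, also gives defect $1$ whenever $\mathcal U$ is infinite.

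**Sensor noise.** Wasserstein continuity of $P^y$ does not suffice for Theorem 2. In the test problem, let $x$ instead be static, uniform on $[0,1]$ and observed exactly, with $g$ as the only action. Then $V=0$, but every agent reads its bit from $\mu^N_0$.

**Lifetime of anonymity.** Let $\mathcal X,\mathcal Y,\mathcal U$ be finite, with $P,P^y$ independent of $\mu$ and $r$ Lipschitz. Write $V^N_{{\rm cen},T}$ and $V_T$ for the values of the undiscounted sum over $t=0,\dots,T$. With $\operatorname{Cap}$ denoting Shannon capacity, assume
$$
C=\max_x\operatorname{Cap}\big(u\mapsto P(\cdot\mid x,u)\big)+\operatorname{Cap}(P^y)>0 .
$$

An example is the **polarity problem**, in which agents do not know how their motors are wired. States $(\theta,s)\in\{\pm1\}^2$ start uniform, $\theta$ is static, there are no observations, and $r(\mu)=\int s\,\mathrm d\mu$. Under $u\in\{\pm1\}$, the next $s$ is $\theta u$, flipped with probability $p\in(0,\frac12)$. Here $V_T=0$ and $C=\log2-h(p)$, where $h$ is binary entropy.

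**Theorem 5.** *For every such finite model and $\eta\in(0,1)$, there is $c>0$ such that, for all large $N$,*
$$
|V^N_{{\rm cen},T}-V_T|\le N^{-c}\qquad\text{whenever }T\le(1-\eta)\frac{\log N}{C}.
$$
*The constant $1/C$ cannot be increased. In the polarity problem with $T=\lfloor\tau\log N\rfloor$,*
$$
\frac{V^N_{{\rm cen},T}}{\log N}\to(1-2p)\Big(\tau-\frac1C\Big)^+ .
$$

## 5 Conclusion and Discussion

The empirical MF has asymptotic value only through self-recognition, and setwise continuity in the action is the exact condition that excludes it. Under this condition, Dec-POMFC solutions compete with a controller that lacks only the labels.

Theorem 2 gives no rate, and its benchmark uses policies with memory. Necessity in Corollary 1 concerns kernels: a particular reward may not benefit from identification. For MF-dependent transitions we prove only sufficiency. The limiting value of a general problem with positive defect remains open.

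## A Dissipation of Total Correlation

For information $\mathcal H$, define the expected total correlation
$$
\Gamma(\mathcal H)=\sum_iH(\sigma(i)\mid\mathcal H)-H(\sigma\mid\mathcal H).
$$
With $A_{ij}=\mathbb P(\sigma(i)=j\mid\mathcal H)$, the sum equals $-\mathbb E\sum_{i,j}A_{ij}\log A_{ij}$. Hence $\Gamma$ is unchanged when $\sigma$ is replaced by $\sigma^{-1}$.

The first lemma is the random-order argument of Radhakrishnan (1997), in the weighted form used by Cuckler & Kahn (2009) and Anari & Rezaei (2019).

**Lemma 1.** $\Gamma(\mathcal F_T)\ge N(1-\varphi(\kappa_T))$.

*Proof.* Work under one realization of the posterior, with marginals $A$. Draw independent uniform $\tau_i\in[0,1]$. Process the rows in decreasing order of $\tau_i$, and assign row $i$ an unused column $j$ with probability proportional to $A_{ij}$. This defines a sub-probability on permutations,
$$
Q_\tau(\sigma)=\prod_i\frac{A_{i\sigma(i)}}{\sum_{k:\tau_k\le\tau_i}A_{i\sigma(k)}} .
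$$
Gibbs' inequality gives $H(\sigma)\le-\mathbb E\log Q_\tau(\sigma)$.

Given $\sigma$ and $\tau_i$, the $i$-th denominator has mean $p+\tau_i(1-p)$, where $p=A_{i\sigma(i)}$. Moreover,
$$
\int_0^1\log\big(p+\tau(1-p)\big)\,\mathrm d\tau=\varphi(p)-1,
$$
which also shows that $\varphi$ is concave. By Jensen's inequality,
$$
H(\sigma)\le\sum_iH(\sigma(i))-N+\sum_i\mathbb E\varphi(A_{i\sigma(i)}).
$$
Average over $\mathcal F_T$ and apply Jensen again, using $\frac1N\sum_i\mathbb EA_{i\sigma(i)}=\kappa_T$. ∎

An **update** is a triple $(\mathcal H,v,w)$ of the form $(\mathcal G_t,\sigma,y_t)$ or $(\mathcal F_t,\sigma^{-1},z_{t+1})$. In both cases, given $(\mathcal H,v)$, the coordinates $w^k$ are independent, and the law of $w^k$ depends on $v$ only through $v^k=v(k)$. Define
$$
D_1=\sum_kI(v^k;w^{-k}\mid w^k,\mathcal H),\qquad
D_2=\mathbb E\,\mathrm{KL}\Big(\mathcal L(w\mid\mathcal H)\,\Big\|\,\bigotimes_k\mathcal L(w^k\mid\mathcal H)\Big).
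$$

**Lemma 2.** *The sum of $D_1+D_2$ over the $2T+1$ updates leading to $\mathcal F_T$ is at most $N\varphi(\kappa_T)$.*

*Proof.* By the product structure,
$$
\sum_kI(v^k;w^k\mid\mathcal H)=\mathbb E\,\mathrm{KL}\Big(\mathcal L(w\mid v,\mathcal H)\,\Big\|\,\bigotimes_k\mathcal L(w^k\mid\mathcal H)\Big)=I(v;w\mid\mathcal H)+D_2 .
$$
All terms are finite, since the left side is at most $N\log N$. The chain rule gives
$$
\Gamma(\mathcal H)-\Gamma(\mathcal H,w)=\sum_kI(v^k;w\mid\mathcal H)-I(v;w\mid\mathcal H)=D_1+D_2 .
$$
Revealing $u_t$ leaves the posterior of $\sigma$ unchanged, because $u_t$ is drawn from $(\mathcal G_t,y_t)$. The sum therefore telescopes to $\Gamma(\mathcal G_0)-\Gamma(\mathcal F_T)$. Now use $\Gamma(\mathcal G_0)=N\log N-\log N!\le N$ and Lemma 1. ∎

We also use the inequality of Marton (1986). A law $P'$ and a product law $Q$ on $N$ coordinates admit a coupling in which the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(P'\|Q)/2}$.

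Let $\tilde w$ have conditionally independent coordinates given $\mathcal H$, with the same conditional marginals as $w$. If $\Phi$ has differences bounded by $2/N$, then Marton's inequality and Lemma 2 give
$$
|\mathbb E\Phi(w)-\mathbb E\Phi(\tilde w)|\le\sqrt{2D_2/N}\le\varepsilon_T. \tag{1}
$$

*Proof of Theorem 4.* Part (iii) is (1). By Pinsker's inequality and Lemma 2, every update satisfies
$$
\frac1N\sum_k\mathbb E\big\|\mathcal L(v^k\mid\mathcal H,w)-\mathcal L(v^k\mid\mathcal H,w^k)\big\|\le\sqrt{2D_1/N}\le\varepsilon_T. \tag{2}
$$
For an observation update, the map $j\mapsto z^j_t$ sends these two laws to $b^k_t$ and $B(a^k_t,y^k_t,\mu^N_t)$. This proves (i).

For (ii), take $w=z_{t+1}$ and set
$$
\tilde A_{ij}(w^j)=\mathbb P(\sigma(i)=j\mid\mathcal F_t,w^j),\qquad\xi_{ij}(w^j)=\tilde A_{ij}(w^j)f(w^j).
$$
By (2), replacing $a^i_{t+1}(f)$ by $\sum_j\xi_{ij}$ costs at most $\varepsilon_T$ on average. Next,
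$$
\sum_j\mathbb E[\xi_{ij}\mid\mathcal F_t]=\mathbb E[f(x^i_{t+1})\mid\mathcal F_t]=K(b^i_t,u^i_t,\mu^N_t)(f).
$$
It remains to bound the mean of
$$
\Phi(w)=\frac1N\sum_i\Big|\sum_j\big(\xi_{ij}(w^j)-\mathbb E[\xi_{ij}\mid\mathcal F_t]\big)\Big| .
$$
Since $\sum_i\tilde A_{ij}=1$, its differences are bounded by $2/N$. By (1), replacing $w$ by $\tilde w$ costs another $\varepsilon_T$. Under $\tilde w$ the conditional variances add, so
$$
\mathbb E\Phi(\tilde w)\le\Big(\frac1N\sum_{i,j}\mathbb E\tilde A_{ij}^2\Big)^{1/2}\le\sqrt{\kappa_T}\le\varepsilon_T .
$$
The middle inequality holds because $\tilde A_{ij}$ is a conditional expectation of $\mathbb P(\sigma(i)=j\mid\mathcal F_T)$. ∎

## B Bounding the Overlap

*Proof of Proposition 2.* Draw $\sigma'$ from a fixed version of the posterior kernel given $\mathcal F_T$. Let
$$
S^*=\{i:\sigma'(i)=\sigma(i),\ L_i\le\Lambda\}.
$$
Then $N\kappa_T\le\sum_i\mathbb P(L_i>\Lambda)+\mathbb E|S^*|$.

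Fix $S\subseteq[N]$ of size $k$. Define a law $\mathbb Q_S$ by drawing the observations of agents $i\in S$ from $q^i_t$, and the moves of tracks $j\in\sigma(S)$ from $\bar q^j_t$. All other kernels are unchanged, including the policy and the kernel of $\sigma'$. Then $\mathrm d\mathbb P/\mathrm d\mathbb Q_S=\prod_{i\in S}L_i$.

Under $\mathbb Q_S$, given $\sigma|_{S^c}$, no kernel depends on $\sigma|_S$. Thus $\sigma|_S$ is uniform over $k!$ bijections and conditionally independent of $\sigma'$. Consequently $\mathbb P(S\subseteq S^*)\le\Lambda^k/k!$. Summing over $S$,
$$
\mathbb E\,2^{|S^*|}\le\sum_k\binom Nk\frac{\Lambda^k}{k!}\le\sum_k\frac{(N\Lambda)^k}{(k!)^2}\le e^{2\sqrt{N\Lambda}} .
$$
Jensen's inequality gives $\mathbb E|S^*|\le\frac2{\log2}\sqrt{N\Lambda}\le3\sqrt{N\Lambda}$. ∎

## C Convergence of Values

The following continuity of the filter is essentially due to Feinberg et al. (2016).

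**Lemma 3.** *Under Assumption 1, $K$ and $R$ are continuous.*

*Proof.* For $K$ this follows from continuity of $P$ on a compact domain. For $R$, let $(a_n,\mu_n)\to(a,\mu)$. For continuous $|f|\le1$, set
$$
m^f_n=\int f(x)P^y(\cdot\mid x,\mu_n)\,a_n(\mathrm dx),
$$
and define $m^f$ likewise. By a partition of unity, $x\mapsto f(x)P^y(\cdot\mid x,\mu)$ is a uniform limit in norm of finite sums $\sum_kg_k(x)m_k$ with continuous $g_k$. Together with the Lipschitz dependence on $\mu$, this gives $\|m^f_n-m^f\|\to0$.

Since $B(a_n,\cdot,\mu_n)(f)=\mathrm dm_n^f/\mathrm dm_n^1$,
$$
\int\big|B(a_n,y,\mu_n)(f)-B(a,y,\mu)(f)\big|\,m^1(\mathrm dy)\le\|m^1_n-m^1\|+\|m^f_n-m^f\|\to0 .
$$
So the posteriors converge in $m^1$-probability, while the observation laws converge in norm. Hence $R(a_n,\mu_n)\to R(a,\mu)$. ∎

*Proof of Theorem 1.* **Local policies.** Couple the agents with i.i.d. copies $(\bar x^i,\bar y^i,\bar u^i)$ of the limiting agent, using equal initial states. Conditionally independently over $i$, couple observations maximally, use equal actions while the two records agree, and couple transitions optimally in $W_1$.

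Let $e_t$ be $\mathbb E\,d(x^i_t,\bar x^i_t)$ plus the probability that the records differ before time $t$. Let $e'_t=\mathbb EW_1(\mu^N_t,\mu_t)$. The law of large numbers gives $e'_t\le e_t+o(1)$. Assumption 1 and boundedness of $\mathcal U$ give $e_{t+1}\le c_0(e_t+e'_t)$ for a constant $c_0$. As $e_0=0$, induction yields $e'_t\to0$ for every $t$. Hence $J^N(\pi)\to J(\pi)$.

**Central policies.** Consider the random measures
$$
\nu^N_t=\frac1N\sum_i\delta_{a^i_t},\qquad\rho^N_t=\frac1N\sum_i\delta_{(b^i_t,u^i_t)} .
$$
They take values in compact metrizable spaces. Pass to a subsequence that attains the limit superior and along which $(\nu^N_t,\rho^N_t)_{t\ge0}$ converges in law to $(\nu_t,\rho_t)_{t\ge0}$. Let $\mu_t$ be the barycenter of $\nu_t$. Then $\nu_0=\delta_{\mu_0}$ and
$$
J^N(\pi^N)\to\mathbb E\sum_t\gamma^tr(\mu_t).
$$

Metrize $\mathcal P(\mathcal X)$ by $\sum_{m\ge1}2^{-m}|a(f_m)-b(f_m)|$, with $(f_m)$ dense in the unit ball of $C(\mathcal X)$. For $1$-Lipschitz $|g|\le1$ on this space and $t<T$, Theorem 4 gives
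$$
\mathbb E\Big|\int g(b)\,\mathrm d\rho^N_t-\int R(a,\mu^N_t)(g)\,\mathrm d\nu^N_t\Big|\le2\varepsilon_T+N^{-1/2},
$$
$$
\mathbb E\Big|\nu^N_{t+1}(g)-\int g\big(K(b,u,\mu^N_t)\big)\,\mathrm d\rho^N_t\Big|\le3\varepsilon_T .
$$
The first line uses (i), then (iii), then the variance of an average of independent variables. The second uses (ii).

By Lemma 3, both expressions are bounded continuous functions of the random measures. Since $\varepsilon_T\to0$, they vanish almost surely in the limit, simultaneously for a countable determining family of $g$. Thus, almost surely:

- the first marginal of $\rho_t$ is $\int R(a,\mu_t)\,\nu_t(\mathrm da)$;
- $\nu_{t+1}$ is the image of $\rho_t$ under $K(\cdot,\cdot,\mu_t)$.

Fix such a realization, and disintegrate $\rho_t$. Define a local policy by
$$
a_0=\mu_0,\quad b_t=B(a_t,y_t,\mu_t),\quad u_t\sim\rho_t(\mathrm du\mid b_t),\quad a_{t+1}=K(b_t,u_t,\mu_t),
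$$
and run it in the limiting system.

Suppose $a_t$ has law $\nu_t$ and is the conditional law of $x_t$ given the earlier record. Then the MF is $\mu_t$, so $b_t$ is the true posterior and $(b_t,u_t)\sim\rho_t$. The same two properties follow for $a_{t+1}$. By induction, the policy generates the flow $(\mu_t)$. Therefore $\sum_t\gamma^tr(\mu_t)\le V$ almost surely. ∎

The proof also covers a continuous action cost averaged over agents. That cost is a continuous function of $\rho^N_t$, and the coupled actions in the first part agree with probability tending to one.

## D Setwise Continuity Implies Anonymity

*Proof of Proposition 1.* Write $P_u=P(\cdot\mid x,u)$. Suppose $\Delta(x)=0$, and choose a finite $\lambda$ with $\sup_u(P_u-\lambda)^+(\mathcal X)\le\eta$. Given a Borel set $E$, choose a continuous $0\le f\le1$ with $\lambda(|f-\mathbf 1_E|)\le\eta$. Then $\sup_u|P_u(E)-P_u(f)|\le2\eta$. So $u\mapsto P_u(E)$ is a uniform limit of continuous functions.

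Conversely, assume setwise continuity. For a dense sequence $(u_k)$, the probability $\lambda_0=\sum_k2^{-k}P_{u_k}$ dominates every $P_u$. We claim that $\sup_uP_u(E)\to0$ as $\lambda_0(E)\to0$. Otherwise there are sets $E_n$ with $\lambda_0(E_n)\le2^{-n}$ and $\sup_uP_u(E_n)\ge\eta>0$. But the continuous functions $u\mapsto P_u(\bigcup_{m\ge n}E_m)$ decrease pointwise to zero, hence uniformly by Dini's theorem, a contradiction.

Finally, $(P_u-M\lambda_0)^+(\mathcal X)\le P_u(\mathrm dP_u/\mathrm d\lambda_0>M)$, and the last set has $\lambda_0$-measure at most $1/M$. Hence $\Delta(x)=0$. ∎

*Proof of Theorem 2.* **Step 1.** We show that $\mathbb E\Delta_M(x^i_t,\mu^N_t)\to0$ as $M\to\infty$, uniformly in $N$, $i$ and the policy. Under (b) this is immediate, so assume (a).

The quantity $(P_u-\lambda)^+(\mathcal X)$ is the supremum of $P_u(f)-\lambda(f)$ over continuous $0\le f\le1$. It is therefore jointly lower semicontinuous. This property survives the supremum over $u$ and the infimum over the weakly compact set of $\lambda$. So $\Delta_M$ is Borel, and it decreases pointwise to zero by Proposition 1.

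For bounded Borel $g$, let $(\mathcal Sg)(x)=\sup_u\int g\,\mathrm dP(\cdot\mid x,u)$. The integral is continuous in $u$, so $\mathcal Sg$ is Borel. By Dini's theorem in $u$, $g_M\downarrow0$ implies $\mathcal Sg_M\downarrow0$ pointwise. Hence
$$
\mathbb E\Delta_M(x^i_t)\le\mu_0(\mathcal S^t\Delta_M)\to0 .
$$

**Step 2.** Let $P_1,\dots,P_N$ be probabilities with $(P_k-\lambda)^+$ of mass at most $\eta$, where $\lambda$ has mass at most $M$. Let $q=\sum_k\alpha_kP_k$ be a mixture, omitting zero weights. Choose densities $\ell_k=\mathrm dP_k/\mathrm dq$ with $\sum_k\alpha_k\ell_k\le1$ everywhere. For $D>0$,
$$
\sum_k\alpha_kP_k(\ell_k>D)\le\eta+\int\sum_k\alpha_k\mathbf 1_{\{\ell_k>D\}}\,\mathrm d\lambda\le\eta+\frac MD. \tag{3}
$$

**Step 3.** In Proposition 2, take the predictive laws $q^i_t=\mathcal L(y^i_t\mid\mathcal G_t)$ and $\bar q^j_t=\mathcal L(z^j_{t+1}\mid\mathcal F_t)$.

The law $\bar q^j_t$ mixes the measures $P(\cdot\mid z^j_t,u^k_t,\mu^N_t)$ according to the posterior of $\sigma^{-1}(j)$. By (3), the transition factor of track $j$ exceeds $D$ with conditional probability at most $\Delta_M(z^j_t,\mu^N_t)+M/D$. Averaging over tracks is the same as averaging over agents.

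The family $\{P^y(\cdot\mid x,\mu)\}$ is norm compact. Taking for $\lambda$ the sum of a finite net, (3) applies to the observation factors too.

Thus there are $\eta_M\to0$, independent of $N$ and the policy, such that
$$
\kappa_T\le(2T+1)\Big(\eta_M+\frac MD\Big)+3\sqrt{D^{2T+1}/N}.
$$
Let $N$, then $D$, then $M$ tend to infinity. Theorem 1 now gives $\limsup V^N_{\rm cen}\le V\le\liminf V^N_{\rm loc}$. ∎

## E The Gain from a Positive Defect

*Proof of Theorem 3.* Write $P_u=P(\cdot\mid x^*,u)$ and $\Delta=\Delta(x^*)$.

**Lower bound.** Constant guesses handle $\Delta=0$, so let $0<\eta<\Delta/2$. We use the classical gliding hump construction (Kadec & Pełczyński, 1962). By the definition of $\Delta$, we can choose actions $u_n$ and Borel sets $E'_n$ recursively so that
$$
P_{u_n}(E'_n)-\frac{2^n}\eta\sum_{k<n}P_{u_k}(E'_n)\ge\Delta-\eta .
$$
Then $P_{u_k}(E'_n)\le\eta2^{-n}$ for $k<n$. In particular, the $u_n$ are distinct. The sets $E_n=E'_n\setminus\bigcup_{m>n}E'_m$ are disjoint and satisfy $P_{u_n}(E_n)\ge\Delta-2\eta$.

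At time $0$, each agent draws $k$ uniformly from $[n]$ and plays $(u_k,+1)$. At time $1$, it checks whether $\mu^N_1$ has exactly one particle with first coordinate in $E_k$. If so, it guesses that particle's bit from then on. Otherwise it guesses $+1$.

By disjointness, any other agent lands in $E_k$ with probability at most $1/n$. So the agent is alone in its own set with probability at least $\Delta-2\eta-N/n$, and then it guesses correctly.

The bits are independent of all indices and first coordinates. In the remaining cases the guess is therefore independent of the agent's own bit and earns zero on average. Hence $\mathbb Er(\mu^N_t)\ge\Delta-2\eta-N/n$ for $t\ge2$, while the first two rewards have mean zero. Let $n\to\infty$ and $\eta\to0$.

**Upper bound.** We may assume $\Delta<1$. Fix $d\in(\Delta,1)$ and a finite $\lambda$ with $\sup_u(P_u-\lambda)^+(\mathcal X)\le d$. The kernel $P'_u=(P_u\wedge\lambda)/(P_u\wedge\lambda)(\mathcal X)$ satisfies
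$$
(1-d)P'_u\le P_u,\qquad P'_u\le\lambda/(1-d).
$$
So the first transition can be generated as follows. Each agent is independently declared exceptional with probability $d$. Ordinary agents move by $P'_u$, and exceptional ones by $(P_u-(1-d)P'_u)/d$.

Reveal the exceptional agents and their tracks to the controller. Condition on this information, on $z_0$ and on the first actions. The remaining $n$ agents are matched uniformly to the remaining tracks, and take one step under $P'$.

Apply Proposition 2 to this system, with reference law $\frac{\lambda}{\lambda(\mathcal X)}\otimes\delta_\theta\otimes\mathrm{Unif}\{\pm1\}$ for a track with bit $\theta$. Then $L_i\le2\lambda(\mathcal X)/(1-d)$, so its overlap is $O(n^{-1/2})$.

By Theorem 4(ii) with $f=\theta$, the posterior means of the ordinary agents' bits differ from their empirical mean $\bar\theta$ by $o(1)$ on average. Since $n\sim\mathrm{Bin}(N,1-d)$ and exceptional status is independent of the bits, $\bar\theta\to0$ in probability. Ordinary agents thus contribute $o(1)$ to $\mathbb Er(\mu^N_2)$, and exceptional ones at most $d$. Let $d\downarrow\Delta$. ∎

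## F Lifetime of Anonymity

*Proof of Theorem 5.* **Overlap.** A finite channel has an output law $q$ such that every row has KL divergence from $q$ at most the capacity (Gallager, 1968, Theorem 4.5.1). In Proposition 2, use this law for $P^y$, and for $u\mapsto P(\cdot\mid z^j_t,u)$ on track $j$.

Then $\log L_i$ is a sum of $2T+1$ terms, almost surely bounded by a model constant. Their conditional means given the full past sum to at most
$$
(T+1)C\le(1-\eta)\log N+C .
$$
Since $T=O(\log N)$, Azuma's inequality gives $\mathbb P(L_i>N^{1-\eta/2})\le N^{-c_1}$ for some $c_1>0$ and large $N$. Hence $\kappa_T\le N^{-c_1}+3N^{-\eta/4}$, and $\varepsilon_T\le N^{-c_2}$ for some $c_2>0$.

**Values.** Let $\mathcal M$ be the set of flows $\mu_{0:T}$ of the limiting system. The kernels do not depend on $\mu$, and under perfect recall randomized policies are equivalent to mixtures of deterministic ones. So $\mathcal M$ is a convex polytope.

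For $f=(f_0,\dots,f_T)$ with $|f_t|\le1$, its support function is the POMDP value $W_0(\mu_0)$, where
$$
W_T(a)=a(f_T),\qquad\bar W_t(b)=\max_uW_{t+1}(K(b,u)),\qquad W_t(a)=a(f_t)+R(a)(\bar W_t).
$$
Each of these functions is a maximum of expected sums of at most $T+1$ rewards. It is therefore bounded by $T+1$, and $(T+1)$-Lipschitz both in the belief and in $f$ under the maximum norm.

Put $e^i_t=\|b^i_t-B(a^i_t,y^i_t)\|+\|a^i_{t+1}-K(b^i_t,u^i_t)\|$. The recursion gives
$$
a^i_t(f_t)+W_{t+1}(a^i_{t+1})-W_t(a^i_t)\le\bar W_t(B(a^i_t,y^i_t))-R(a^i_t)(\bar W_t)+(T+1)e^i_t .
$$
Define
$$
Z_t(f)=\frac1N\sum_i\big[\bar W_t(B(a^i_t,y^i_t))-R(a^i_t)(\bar W_t)\big].
$$
Sum the preceding inequality over $t<T$, average over $i$, and take the supremum over $f$. By duality for the $\ell_1$ distance to a convex set,
$$
\operatorname{dist}(\mu^N_{0:T},\mathcal M)\le(T+1)\|\mu^N_0-\mu_0\|+\sum_{t<T}\Big(\sup_fZ_t(f)+\frac{T+1}N\sum_ie^i_t\Big).
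$$

We bound the three expectations. First, $\mathbb E\|\mu^N_0-\mu_0\|\le\sqrt{|\mathcal X|/N}$. Second, Theorem 4(i) and (ii) give $\frac1N\sum_i\mathbb Ee^i_t\le(1+3|\mathcal X|)\varepsilon_T$. Third, Theorem 4(iii) lets us replace $y_t$ by conditionally independent observations in $\sup_fZ_t(f)$. Hoeffding's bound on a $1/N$-grid of the functions $f$ then gives
$$
\mathbb E\sup_fZ_t(f)\le(T+1)\Big(\varepsilon_T+\sqrt{\frac{2|\mathcal X|(T+1)\log(2N+1)}N}+\frac2N\Big).
$$

Thus $\mathbb E\operatorname{dist}(\mu^N_{0:T},\mathcal M)$ is polynomially small in $N$, uniformly over policies. Since $r$ is Lipschitz, $V^N_{{\rm cen},T}\le V_T+N^{-c}$. Under a local policy the agents are i.i.d., which gives $V^N_{{\rm cen},T}\ge V_T-O((T+1)/\sqrt N)$.

**Sharpness.** In the polarity problem, the first $(1-\eta)\log N/C$ steps earn $o(1)$ in total, by the bound just proved. Each later step earns at most $1-2p$. Letting $\eta\to0$ proves the upper bound.

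The lower bound is trivial for $\tau\le1/C$. Otherwise use Shannon's random coding. Every agent plays independent uniform signs for $n=\lceil(1+\eta)\log N/C\rceil$ steps. Each track displays the word $(\theta s_{t+1})_{t<n}$, and each agent is assigned the track whose word is closest to its actions in Hamming distance.

Its own track displays its actions with independent flips. Every other track displays a uniform word independent of them. Choose $p'\in(p,\frac12)$ with $(1+\eta)(\log2-h(p'))>C$. The probability of a wrong assignment is at most
$$
\mathbb P\big(\mathrm{Bin}(n,p)>np'\big)+Ne^{-n(\log2-h(p'))}\to0 .
$$
From then on, each agent plays the bit $\theta$ of its assigned track and earns $1-2p-o(1)$ per step. Letting $\eta\to0$ completes the proof. ∎
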